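# Arbitrary matrix coefficient assignment by static output feedback is undecidable for systems with scalar blocks of unspecified size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaitsev and Kim posed the problem of making the matrix of a block system similar to an arbitrary block companion matrix by static output feedback. For systems with scalar $s\times s$ blocks, that is, for $s$ copies of one plant under a common gain, their sufficient condition does not involve $s$. We ask for which block sizes the problem is resolvable for a given plant. From any finite system of polynomial matrix equations, real or complex, we construct a plant with two inputs such that, for each $s\ge2$, the problem is resolvable exactly when the equations have a solution in $s\times s$ matrices. It follows that every set of positive integers closed under addition is the set of admissible block sizes of some plant. It also follows that no algorithm decides whether an integer plant has an admissible block size. This holds within a family of plants that differ in one entry, although ordinary pole assignment is possible throughout the family for all $s\ge2$. If the transfer matrix has rank at most one, then resolvability is independent of $s$ and equivalent to a rank condition, which confirms a conjecture of Zaitsev and Kim.

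## 1. Introduction

Let a linear plant $\Sigma=(F_0,G_0,H_0)$ be given:
$$\dot x=F_0x+G_0u,\qquad y=H_0x. \tag{1}$$
The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. We write $M_{p,q}$ for the $p\times q$ matrices over $\mathbb K$ and put $M_p:=M_{p,p}$. In (1), $F_0\in M_n$, $G_0\in M_{n,m}$, $H_0\in M_{k,n}$.

For $s\in\mathbb N=\{1,2,\dots\}$, replace every entry of these matrices by the corresponding scalar $s\times s$ block:
$$\dot x=Fx+Gu,\quad y=Hx,\qquad F=F_0\otimes I_s,\quad G=G_0\otimes I_s,\quad H=H_0\otimes I_s. \tag{2}$$
System (2) consists of $s$ copies of the plant. A linear static output feedback (LSOF) $u=Qy$, where $Q=\{Q_{\alpha\beta}\}\in M_{ms,ks}$ has arbitrary blocks $Q_{\alpha\beta}\in M_s$, may couple the copies. The closed-loop matrix is $F+GQH$.

Matrices $\Gamma_1,\dots,\Gamma_n\in M_s$ determine a monic matrix polynomial and its block companion matrix:
$$\Gamma(\lambda)=I\lambda^n+\Gamma_1\lambda^{n-1}+\dots+\Gamma_n,\qquad
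\Phi=\begin{bmatrix}0&I&&\\ \vdots&&\ddots&\\ 0&&&I\\ -\Gamma_n&-\Gamma_{n-1}&\dots&-\Gamma_1\end{bmatrix}. \tag{3}$$

**Definition 1** (see [1]). The polynomial $\Gamma$ is *assignable* for system (2) if $F+GQH$ is similar to $\Phi$ for some $Q$. The problem of *arbitrary matrix coefficient assignment* (AMCA) by LSOF is *resolvable* if every polynomial (3) is assignable. The problem of *arbitrary scalar coefficient assignment* (ASCA) by LSOF is *resolvable* if every monic polynomial of degree $ns$ over $\mathbb K$ is the characteristic polynomial of $F+GQH$ for some $Q$.

Zaitsev and Kim studied AMCA for higher-order equations in [2] and for block systems in [1]. For scalar blocks they obtained the following result.

**Theorem 1** (see [1, Theorem 11 and Corollary 7]). *Let $F_0$ be an unreduced lower Hessenberg matrix. Assume that, for some $p\in\{1,\dots,n\}$, the first $p-1$ rows of $G_0$ and the last $n-p$ columns of $H_0$ vanish. If the matrices*
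$$H_0G_0,\quad H_0F_0G_0,\quad\dots,\quad H_0F_0^{n-1}G_0 \tag{4}$$
*are linearly independent, then AMCA by LSOF is resolvable for system (2) for every $s$.*

It is conjectured in [1, Sections 7.3 and 9] that, for these plants, the condition is also necessary for each $s$. For state feedback, Zaitsev [3] has shown that AMCA is equivalent to $\operatorname{rank}[G,FG,\dots,F^{n-1}G]=ns$. For system (2), this is controllability of $(F_0,G_0)$. The block size enters none of these conditions, which suggests the following notion.

**Definition 2.** A block size $s$ is *admissible* for $\Sigma$ if AMCA by LSOF is resolvable for system (2). The set of admissible sizes is denoted by $\mathcal A(\Sigma)$.

The aim of this work is to find out how $\mathcal A(\Sigma)$ can look for a general plant, and whether one can recognize that it is nonempty. This question does not seem to have been considered.

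Under the structural assumptions of Theorem 1, we prove that $\mathcal A(\Sigma)$ is $\varnothing$ or $\mathbb N$, as conjectured (Theorem 6). Without the zero rows and columns, two inputs suffice to encode any finite system of polynomial matrix equations, simultaneously for all $s\ge2$ (Theorem 2). Hence $\mathcal A(\Sigma)$ can be any set closed under addition (Theorem 4), and the condition $\mathcal A(\Sigma)\ne\varnothing$ is undecidable (Theorem 5 and Corollary 1).

**Remark 1.** When the size of the gain is given, static output feedback problems are decidable by Tarski's method [4, 5]. NP-hardness is known for stabilization with bounded gains [6], for pole placement [7], and, recently, for unconstrained stabilization [8] (see also [9, 10]). In our problem the plant is given and the number of copies is free.

**Remark 2.** The undecidability of polynomial equations in matrices of unspecified size is not new: it can be deduced from Slobodskoi's theorem [11]. The closest analogue of Corollary 1 known to us is the theorem of Kühne and Yashfe [12] that representability of a matroid by blocks of some size is undecidable. The difficulty specific to AMCA is its universal quantifier. One polynomial $\Gamma$ must force the encoded equations, while a single solution of these equations, however degenerate, must make *every* $\Gamma$ assignable.

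**Remark 3.** Several classical ideas enter the proofs. Lemma 1 follows Sourour's argument on commutators [13]. Lemma 3 uses matrix continued fractions and a form of Whitehead's lemma [14]. Products of unknowns are stored in coefficients of a product of polynomials, as in Kronecker substitution. The passage from local to global surjectivity by homogeneity is in the spirit of Wang's approach to pole placement [15, 16].

## 2. Notations, definitions, and auxiliary statements

The coefficient of $\lambda^j$ in a matrix polynomial $P$ is denoted by $[P]_j$. The standard unit columns are $e_1,e_2,\dots$.

For a $q\times q$ polynomial matrix $P$, define the $\mathbb K[\lambda]$-module
$$\mathcal M(P):=\mathbb K[\lambda]^{1\times q}/\mathbb K[\lambda]^{1\times q}P .$$
We use three standard facts:

- Multiplication of $P$ by unimodular matrices preserves $\mathcal M(P)$ up to isomorphism.
- Constant matrices $Z$ and $Z'$ are similar if and only if $\mathcal M(\lambda I-Z)\cong\mathcal M(\lambda I-Z')$.
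- For (3), $\mathcal M(\lambda I-\Phi)\cong\mathcal M(\Gamma)$.

Fix an integer $\tau\ge2$ and put $\Lambda:=\mathbb K[\lambda]/(\lambda^\tau)$. The sign $\equiv$ always means congruence modulo $\lambda^\tau$. A matrix polynomial and its image in $M_s(\Lambda)$ are denoted by the same letter. All topological notions refer to the Euclidean topology. A *commutator* is a matrix $UVU^{-1}V^{-1}$ with $U,V\in GL_s(\Lambda)$.

**Lemma 1.** *Commutators are dense in $SL_s(\Lambda)$.*

*Proof.* Let $\delta_1,\dots,\delta_s$ be the leading principal minors of $E\in SL_s(\Lambda)$, and put $\delta_0:=\delta_s=1$. The matrices $E$ for which $\delta_1(0),\dots,\delta_s(0)$ are nonzero and pairwise distinct are dense. Indeed, this property can be achieved by multiplying $E$ by a matrix of $SL_s(\mathbb K)$ arbitrarily close to $I$.

For such an $E$, Gaussian elimination gives $E=E_1E_2$. Here $E_1$ is lower triangular with diagonal $(\delta_1,\dots,\delta_s)$, and $E_2$ is upper triangular with diagonal $(\delta_0^{-1},\dots,\delta_{s-1}^{-1})$.

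A triangular matrix over $\Lambda$ whose diagonal entries have invertible differences is similar to its diagonal part. So $E_1$ and $E_2^{-1}$ are similar, and $E=E_1VE_1^{-1}V^{-1}$ for some $V$. $\square$

**Lemma 2.** *Let $s\ge2$ and $\Gamma\in M_s(\Lambda)$, and let $\mathcal O$ be a neighborhood of $\lambda^{\tau-1}I$ in $M_s(\Lambda)$. Then $E\Gamma=PT$ for some commutator $E$, some $P\in\mathcal O$, and some constant matrix $T\in M_s$.*

*Proof.* The group $SL_s(\Lambda)$ acts continuously on the compact Grassmannian of $s$-dimensional $\mathbb K$-subspaces of $\Lambda^s$. Take such a subspace $W$ containing the columns of $\Gamma$, and let $\mathcal C$ be the closure of its orbit. We first show that $\mathcal C$ contains
$$W_*:=\lambda^{\tau-1}\mathbb K^s=\{w\in\Lambda^s:\lambda w=0\}.$$

Choose $W'\in\mathcal C$ with $\dim(W'\cap W_*)$ maximal, and suppose that $W'\ne W_*$. Let $j\ge1$ be the largest integer with $\lambda^jW'\ne0$. Then some $w\in W'$ satisfies $\lambda^jw=\lambda^{\tau-1}\xi$, where $0\ne\xi\in\mathbb K^s$.

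The line $\mathbb K\xi$ is a proper subspace because $s\ge2$, and $\mathbb K^s$ is not a union of two proper subspaces. Hence there is $\eta\notin\mathbb K\xi$ with $\lambda^{\tau-1}\eta\notin W'$. Choose $N\in M_s$ with $N\xi=\eta$ and $N^2=0$.

The matrices $E_\omega:=I+\omega\lambda^jN$ belong to $SL_s(\Lambda)$ and fix $W_*$ pointwise. Moreover, $\omega^{-1}E_\omega w\to\lambda^{\tau-1}\eta$ as $\omega\to+\infty$. Thus a limit point of $E_\omega W'$ lies in $\mathcal C$ and contains both $W'\cap W_*$ and $\lambda^{\tau-1}\eta$. This contradicts maximality, so $W_*\in\mathcal C$.

We may assume that $\mathcal O$ is open and that its elements have $\mathbb K$-independent columns. Their column spans over $\mathbb K$ form an open neighborhood of $W_*$. The set of $E\in SL_s(\Lambda)$ for which $EW$ lies in this neighborhood is open and nonempty. By Lemma 1 it contains a commutator $E$. The columns of $E\Gamma$ are then $\mathbb K$-linear combinations of the columns of some $P\in\mathcal O$. $\square$

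Closed-loop systems will be described by polynomial matrices with $s\times s$ blocks of the following shape:
$$\Psi=\begin{bmatrix}A&B\\ C&D\end{bmatrix},\qquad
\begin{aligned}&A\text{ is monic of degree }5\tau,&&\deg B<6\tau,\\ &D\text{ is monic of degree }6\tau,&&\deg C<5\tau.\end{aligned} \tag{5}$$
It is essential that the degrees in the next lemma do not depend on $s$.

**Lemma 3.** *Let $\Gamma$ be a monic $s\times s$ matrix polynomial of degree $11\tau$, let $E$ be a commutator, and let $\bar B,\bar C\in M_s(\Lambda)$. There is a matrix $\Psi$ of the shape (5) such that $\mathcal M(\Psi)\cong\mathcal M(\Gamma)$ and*
$$A\equiv I,\qquad B\equiv\bar B,\qquad C\equiv\bar C,\qquad D\equiv\bar C\bar B+E\Gamma .$$

*Proof.* Write $E=UVU^{-1}V^{-1}$. Let $Z_1,\dots,Z_5$ be the monic matrix polynomials of degree $\tau$ with
$$Z_1\equiv V,\quad Z_2\equiv(U-I)V^{-1},\quad Z_3\equiv(I-V)U^{-1},\quad Z_4\equiv\bar C-U,\quad Z_5\equiv0 .$$
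Define the unimodular matrices
$$\Pi_i:=\begin{bmatrix}Z_i&I\\ I&0\end{bmatrix},\qquad \Pi:=\Pi_5\Pi_4\Pi_3\Pi_2\Pi_1=:\begin{bmatrix}A&B'\\ C&D'\end{bmatrix}.$$
By induction on the number of factors, $A$ and $C$ are monic of degrees $5\tau$ and $4\tau$. Since $\Pi_i^{-1}=\begin{bmatrix}0&I\\ I&-Z_i\end{bmatrix}$, the same induction shows that the second block row of $\Pi^{-1}$ is $[\widetilde C,\,-\widetilde A]$, where $\widetilde A$ and $\widetilde C$ are monic of degrees $5\tau$ and $4\tau$.

Put $N:=I+Z_3Z_2$. Then
$$UN\equiv U+Z_2-UVU^{-1}(U-I)V^{-1}\equiv Z_2+E .$$
Direct multiplication now gives
$$\Pi_3\Pi_2\Pi_1\equiv\begin{bmatrix}I&N\\ U&UN-E\end{bmatrix},\qquad
\Pi_5\Pi_4\equiv\begin{bmatrix}I&0\\ \bar C-U&I\end{bmatrix},\qquad
\Pi\equiv\begin{bmatrix}I&N\\ \bar C&\bar CN-E\end{bmatrix}. \tag{6}$$

Division by the monic polynomial $A$ yields $B'\Gamma=AP_1-P_0$ with $\deg P_0<5\tau$. Take $P_2\equiv\bar B-P_0$ with $\deg P_2<\tau$, and set
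$$\Psi=\begin{bmatrix}A&B\\ C&D\end{bmatrix}:=\Pi\begin{bmatrix}I&P_1+P_2\\ 0&-\Gamma\end{bmatrix}.$$
Then $\mathcal M(\Psi)\cong\mathcal M(\Gamma)$. By (6), $A\equiv I$, $C\equiv\bar C$, and $D\equiv\bar CB+E\Gamma$. Also $B=P_0+AP_2$, so $\deg B<6\tau$ and $B\equiv\bar B$.

Finally, the lower right block of $\Pi^{-1}\Psi$ gives $\widetilde AD=\Gamma+\widetilde CB$. The right-hand side is monic of degree $11\tau$, because $\deg\widetilde CB<10\tau$. Hence $D$ is monic of degree $6\tau$. $\square$

## 3. Necessary and sufficient conditions of AMCA by LSOF for plants constructed from matrix equations

Let $f_1,\dots,f_r$ be polynomials over $\mathbb K$ in noncommuting variables, where $r,g\ge1$. Consider the equations
$$f_i(X_1,\dots,X_g)=0,\qquad i=1,\dots,r, \tag{7}$$
in unknowns $X_j\in M_s$. Constant terms are read as scalar matrices.

In a monomial of degree at least three, a product $X_aX_b$ can be replaced by a new unknown $X'$ if the equation $X'-X_aX_b=0$ is added. This affects neither solvability in any $M_s$ nor the constant terms of the original equations. So we assume that
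$$f_i(X)=\theta_iI+L_{i0}(X)+\sum_{j=1}^gL_{ij}(X)X_j, \tag{8}$$
where $\theta_i\in\mathbb K$ and the $L_{ij}$ are linear forms in $X=(X_1,\dots,X_g)$ with scalar coefficients. Put
$$h:=g+1,\qquad \ell:=(r+1)h+1,\qquad \tau:=3\ell,\qquad n:=11\tau,\qquad \vartheta(\lambda):=\sum_{i=1}^r\theta_i\lambda^{2\ell+ih}.$$
Note that $\tau-1=2\ell+(r+1)h$.

For $X\in M_s^g$ and $Y=(Y_1,\dots,Y_r)\in M_s^r$, let
$$K_{X,Y}(\lambda):=\sum_{i=1}^r\Big(Y_i\lambda^{ih}+\sum_{j=1}^gL_{ij}(X)\lambda^{ih-j}\Big).$$
The exponents in this sum are pairwise distinct. Therefore, for any $X_0\in M_s$, the polynomial $P=X_0+X_1\lambda+\dots+X_g\lambda^g$ satisfies
$$[K_{X,Y}P]_{ih}=Y_iX_0+\sum_{j=1}^gL_{ij}(X)X_j\quad(1\le i\le r),\qquad \deg(K_{X,Y}P)<(r+1)h. \tag{9}$$

Denote by $\mathcal V_s$ the set of pairs $(v,w)$ of $s\times s$ matrix polynomials with $\deg v<5\tau$ and $\deg w<6\tau$ such that, for some *parameters* $X_0,X,Y$,
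$$v\equiv-\lambda^{2\ell}K_{X,Y}, \tag{10}$$
$$[w]_{\ell+j}=X_j\quad(0\le j\le g),\qquad [w]_{\ell+j}=0\quad(g<j<\ell), \tag{11}$$
$$[w]_{2\ell+ih}=L_{i0}(X)\quad(1\le i\le r),\qquad [w]_{\tau-1}=X_0. \tag{12}$$

The parameters and the coefficients not restricted by (10)–(12) are free coordinates on $\mathcal V_s$. There are $k:=29\ell+g$ of them. Let $(v_\beta,w_\beta)$, $\beta=1,\dots,k$, be the basis of $\mathcal V_1$ obtained by setting one coordinate equal to $1$ and the others equal to $0$. Then, for every $s$,
$$\mathcal V_s=\Big\{\sum_{\beta=1}^k(v_\beta Q_\beta,\;w_\beta Q_\beta):\ Q_\beta\in M_s\Big\}. \tag{13}$$

With $\partial:=d/dt$, define the plant $\Sigma_f$ by
$$\begin{gathered}
z_1^{(5\tau)}+z_1-z_2=u_1,\qquad z_2^{(6\tau)}+\vartheta(\partial)z_2+z_1^{(\ell)}=u_2,\\
y_\beta=-v_\beta(\partial)z_1-w_\beta(\partial)z_2,\qquad \beta=1,\dots,k.
\end{gathered} \tag{14}$$
In the state $x=\operatorname{col}(z_1,\dots,z_1^{(5\tau-1)},z_2,\dots,z_2^{(6\tau-1)})$, it has the form (1) with $m=2$.

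The matrix $F_0$ is lower Hessenberg with ones on the superdiagonal, and $G_0=[e_{5\tau},e_n]$. Each $\theta_i$ occurs in the plant only once, as the entry $-\theta_i$ in the last row of $F_0$. If the $f_i$ have integer coefficients, then $F_0,G_0,H_0$ are integer matrices.

**Theorem 2.** *Let system (2) be built from the plant $\Sigma_f$, and let $s\ge2$. The following statements are equivalent.*

1. *The problem of AMCA by LSOF is resolvable.*
2. *There is a gain $Q$ with $(F+GQH)^n=0$.*
3. *Equations (7) have a solution in $M_s$.*

*The implications $1\Rightarrow2\Rightarrow3$ hold for $s=1$ as well.*

## 4. Proof of Theorem 2

System (2) is obtained by letting $z_1,z_2$ in (14) take values in $\mathbb K^s$. The feedback $u=Qy$ turns it into $\Psi(\partial)\operatorname{col}(z_1,z_2)=0$, where
$$\Psi=\begin{bmatrix}A&B\\ C&D\end{bmatrix}=\begin{bmatrix}(\lambda^{5\tau}+1)I+v'&-I+w'\\ \lambda^\ell I+v&(\lambda^{6\tau}+\vartheta)I+w\end{bmatrix}. \tag{15}$$
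By (13), the pairs $(v',w')$ and $(v,w)$ run independently through $\mathcal V_s$ as $Q$ varies. Eliminating the generators that correspond to the derivatives of $z_1$ and $z_2$, we obtain
$$\mathcal M(\lambda I-F-GQH)\cong\mathcal M(\Psi). \tag{16}$$

**Lemma 4.** *Let $s\ge1$. If $(F+GQH)^n=0$ for some $Q$, then (7) has a solution in $M_s$.*

*Proof.* By (10) and (15), $A-I$ is divisible by $\lambda^{2\ell}$ and $C$ is divisible by $\lambda^\ell$. So $A$ is invertible over $\Lambda$, and its Schur complement over $\Lambda$ is
$$R:=D-CA^{-1}B\equiv D-CB .$$
For $\mathcal M:=\mathcal M(\Psi)$, block elimination gives
$$\mathcal M/\lambda^\tau\mathcal M\cong\Lambda^{1\times s}/\Lambda^{1\times s}R. \tag{17}$$

In particular, $\dim\mathcal M/\lambda\mathcal M\le s$. By (16), the nilpotent matrix $F+GQH$ has at most $s$ Jordan blocks. Their sizes are at most $n$ and sum to $ns$, so there are exactly $s$ blocks, all of size $n$. Hence $\dim\mathcal M/\lambda^\tau\mathcal M=\tau s$, and (17) forces $R\equiv0$.

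Let $X_0,X,Y$ be the parameters of $(v,w)$. We have shown that
$$D\equiv\lambda^\ell B-\lambda^{2\ell}K_{X,Y}B. \tag{18}$$
Comparing the coefficients of $\lambda^\ell,\dots,\lambda^{2\ell-1}$ and using (11), we find that $B$ coincides with $X_0+X_1\lambda+\dots+X_g\lambda^g$ modulo $\lambda^\ell$. Condition (11) for the pair $(v',w')$ gives $[B]_{\ell+ih}=0$ for $1\le i\le r+1$.

Now compare the coefficients of $\lambda^{2\ell+ih}$ in (18) for $1\le i\le r+1$. By (8), (9), and (12), the result is
$$f_i(X)+Y_iX_0=0\quad(1\le i\le r),\qquad X_0=0 .$$
Thus $X$ solves (7). $\square$

For the converse, call a triple $(\bar B,\bar C,\bar D)$ of $s\times s$ matrix polynomials *feasible* if
$$\deg\bar B<\ell,\qquad \deg\bar C<\tau,\qquad\deg\bar D<\tau,\qquad(\bar C-\lambda^\ell I,\ \bar D-\vartheta I)\in\mathcal V_s .$$
Let $\mathcal R_s\subset M_s(\Lambda)$ be the set of all matrices $\bar D-\bar C\bar B$ arising from feasible triples.

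**Lemma 5.** *Let $\Gamma$ have the form (3). If $E\Gamma\in\mathcal R_s$ for some commutator $E$, then $\Gamma$ is assignable.*

*Proof.* Write $E\Gamma\equiv\bar D-\bar C\bar B$ with a feasible triple. Lemma 3 provides $\Psi$ of the shape (5) with $\mathcal M(\Psi)\cong\mathcal M(\Gamma)$ and
$$A\equiv I,\qquad B\equiv\bar B,\qquad C\equiv\bar C,\qquad D\equiv\bar D.$$
Define $(v',w')$ and $(v,w)$ by (15). They satisfy the degree bounds in the definition of $\mathcal V_s$.

Conditions (10)–(12) involve only coefficients of degree less than $\tau$. So $(v,w)\in\mathcal V_s$ by feasibility. The pair $(v',w')\equiv(0,\bar B+I)$ belongs to $\mathcal V_s$ with zero parameters, since $\deg\bar B<\ell$. Hence $\Psi$ comes from some gain $Q$. By (16), $F+GQH$ is similar to $\Phi$. $\square$

**Lemma 6.** *Let $X\in M_s^g$ be arbitrary, and put $\Delta:=\sum_{i=1}^rf_i(X)\lambda^{2\ell+ih}$. There is an open neighborhood $\mathcal O$ of $\lambda^{\tau-1}I$ in $M_s(\Lambda)$ such that*
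$$\Delta+PT\in\mathcal R_s\qquad\text{for all }P\in\mathcal O,\ T\in M_s .$$

*Proof.* For $Y\in M_s^r$, put
$$B_*:=\sum_{j=1}^gX_j\lambda^j,\qquad C_Y:=\lambda^\ell I-\lambda^{2\ell}K_{X,Y},\qquad D_Y:=C_YB_*+\Delta .$$
By (8) and (9), $[D_Y]_{2\ell+ih}=\theta_iI+L_{i0}(X)$ for $1\le i\le r$, and $\deg D_Y<\tau-1$. Thus $(B_*,C_Y,D_Y)$ is feasible, with parameters $0,X,Y$.

Let $\mathcal B$ be the space of matrix polynomials of degree less than $\ell$. Let $\mathcal D$ be the space of matrix polynomials $\widetilde D$ of degree less than $\tau$ such that
$$[\widetilde D]_{\ell+j}=0\ \ (1\le j<\ell),\qquad[\widetilde D]_{2\ell+ih}=0\ \ (1\le i\le r),\qquad[\widetilde D]_{\tau-1}=[\widetilde D]_\ell .$$
For $\widetilde B\in\mathcal B$, $\widetilde D\in\mathcal D$, and $T\in M_s$, the triple $(B_*+\widetilde BT,\ C_Y,\ D_Y+\widetilde DT)$ is feasible, with parameters $[\widetilde D]_\ell T,X,Y$. Therefore
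$$\Delta+\varphi(Y,\widetilde B,\widetilde D)\,T\in\mathcal R_s,\qquad\text{where }\ \varphi(Y,\widetilde B,\widetilde D):=\widetilde D-C_Y\widetilde B\in M_s(\Lambda).$$
It remains to show that $\lambda^{\tau-1}I$ is an interior point of the image of $\varphi$.

Write $C_0$ for $C_Y$ at $Y=0$. The polynomial $D_*:=C_0+\lambda^{\tau-1}I$ belongs to $\mathcal D$, and $\varphi(0,I,D_*)=\lambda^{\tau-1}I$. The differential of $\varphi$ at $(0,I,D_*)$ is
$$(Y,\widetilde B,\widetilde D)\longmapsto\widetilde D-C_0\widetilde B+\sum_{i=1}^rY_i\lambda^{2\ell+ih}.$$
For every $Z\in M_s$ and $0\le j<\tau$, its image contains an element of the form $Z\lambda^j+(\text{higher powers})$. The following choices give such elements, with all arguments not mentioned set to zero:

- for $\ell\le j<2\ell$, take $\widetilde B=-Z\lambda^{j-\ell}$;
- for $j=2\ell+ih$ with $1\le i\le r$, take $Y_i=Z$;
- for $j=\tau-1$, take $\widetilde B=Z$ and $\widetilde D=D_*Z$;
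- for every other $j$, take $\widetilde D=Z\lambda^j$.

So the differential is surjective, and the implicit function theorem completes the proof. $\square$

We can now prove Theorem 2. The implication $1\Rightarrow2$ follows by assigning $\Gamma=\lambda^nI$, for which $\Phi^n=0$. The implication $2\Rightarrow3$ is Lemma 4. Both are valid for all $s\ge1$.

Let $s\ge2$, and let $X$ solve (7). Then $\Delta=0$ in Lemma 6. Take the neighborhood $\mathcal O$ given by that lemma, and let $\Gamma$ be any polynomial (3). By Lemma 2, there is a commutator $E$ such that $E\Gamma\equiv PT$ with $P\in\mathcal O$ and $T\in M_s$. Thus $E\Gamma\in\mathcal R_s$, and $\Gamma$ is assignable by Lemma 5. This proves $3\Rightarrow1$. $\square$

**Remark 4.** In discrete time, statement 2 says that a static gain brings all $s$ copies to rest in $n$ steps. In continuous time, one may replace $F_0$ by $F_0-I$. This preserves the admissible sizes and turns the decisive polynomial $\lambda^nI$ into the stable polynomial $(\lambda+1)^nI$.

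## 5. Arbitrary scalar coefficient assignment for the plants $\Sigma_f$

Equations (7) restrict the Jordan structure of the closed-loop matrix. For $s\ge2$ they do not restrict its spectrum.

**Theorem 3.** *Let system (2) be built from $\Sigma_f$, and let $s\ge2$. Whether or not (7) is solvable,*

*(a) every polynomial (3) with $\det\Gamma_n\ne0$ is assignable;*

*(b) the problem of ASCA by LSOF is resolvable.*

*Proof.* Take $\Delta$ and $\mathcal O$ from Lemma 6 with $X=0$. To assign $\Gamma$, it suffices to find $E_\omega\in SL_s(\Lambda)$ and invertible $T_\omega\in M_s$ such that
$$(E_\omega\Gamma-\Delta)T_\omega^{-1}\to\lambda^{\tau-1}I\qquad(\omega\to+\infty). \tag{19}$$
Indeed, for a large fixed $\omega$ the left-hand side lies in $\mathcal O$. By Lemma 1, it stays there when $E_\omega$ is replaced by a nearby commutator $E$. Then $E\Gamma\in\mathcal R_s$, and Lemma 5 applies.

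Put $N:=\operatorname{diag}(1,\dots,1,1-s)$. This matrix is invertible and has trace zero.

(a) Relation (19) holds with $E_\omega=I+\omega\lambda^{\tau-1}N$ and $T_\omega=\omega N\Gamma_n$.

(b) Put $a:=\lambda^n+1$. For $i<s$, let the $i$th row of $\Gamma$ be $ae_i^T+\lambda e_{i+1}^T$. Let its last row be $ae_s^T+(p_1,\dots,p_s)$, where $\deg p_j<n$. Then $\Gamma$ has the form (3), and
$$\det\Gamma=a^s+\sum_{j=1}^sp_j\,a^{j-1}(-\lambda)^{s-j}.$$
The sum has degree less than $ns$. If it vanishes, then successive reduction modulo $a$ gives $p_1=\dots=p_s=0$. By a dimension count, $\det\Gamma$ can be any monic polynomial of degree $ns$. So it is enough to assign these $\Gamma$.

Set
$$E_\omega:=I+\omega^2\lambda^{\tau-1}N+\omega\lambda^{\tau-2}e_se_{s-1}^T,\qquad T_\omega:=\omega^2N\Gamma(0)+\omega e_se_s^T.$$
The matrix $E_\omega$ is triangular and has determinant $1$ in $\Lambda$. Moreover,
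$$E_\omega\Gamma\equiv\Gamma+\omega\lambda^{\tau-2}e_se_{s-1}^T+\lambda^{\tau-1}T_\omega,\qquad
T_\omega=\begin{bmatrix}\omega^2I_{s-1}&0\\ \omega^2c&\omega^2c_0+\omega\end{bmatrix},$$
where the row $c$ and the number $c_0$ do not depend on $\omega$. For large $\omega$ the matrix $T_\omega$ is invertible, $T_\omega^{-1}\to0$, and $\omega e_{s-1}^TT_\omega^{-1}=\omega^{-1}e_{s-1}^T\to0$. This gives (19). $\square$

## 6. Sets of admissible block sizes and undecidability

For unknowns $S_+,S_-$, put $S_0:=S_+S_--S_-S_+$ and $\Omega:=(S_0+I)^2+4S_-S_+$. The solutions of
$$S_0S_+-S_+S_0=2S_+,\qquad S_0S_--S_-S_0=-2S_- \tag{20}$$
are the representations of the Lie algebra $\mathfrak{sl}_2$. We recall the classical facts [17, Sections 6.3 and 7.2]. Every complex solution is similar to a direct sum of irreducible ones. For each $d\in\mathbb N$ there is exactly one irreducible solution of size $d$, up to similarity. It can be written with integer matrices, and it satisfies $\Omega=d^2I$.

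**Theorem 4.** *For every set $\mathcal S\subset\mathbb N$ closed under addition, there is a plant $\Sigma$ with two inputs and integer matrices such that $\mathcal A(\Sigma)=\mathcal S$.*

*Proof.* If $1\in\mathcal S$, then $\mathcal S=\mathbb N$, and we take $n=1$, $F_0=0$, $G_0=[1,0]$, $H_0=1$. If $\mathcal S=\varnothing$, we apply Theorem 2 to the equation $I=0$.

Otherwise, $\mathcal S$ is generated by finitely many integers $d_1,\dots,d_q\ge2$, for instance by its least elements in the residue classes modulo $\min\mathcal S$ that it meets. Adjoin to (20) the equation
$$(\Omega-d_1^2I)\cdots(\Omega-d_q^2I)=0.$$
The resulting system is solvable in $M_s$ exactly when $s\in\mathcal S$. Theorem 2 gives $\mathcal A(\Sigma_f)=\mathcal S$, the size $s=1$ being excluded by the implication $1\Rightarrow3$. $\square$

We next use the Davis–Putnam–Robinson–Matiyasevich theorem [18]. It states that every recursively enumerable set $\mathcal E\subset\mathbb Z$ is the set of first coordinates of the integer zeros of some polynomial $p\in\mathbb Z[x_1,\dots,x_\nu]$.

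**Theorem 5.** *Let $\mathcal E\subset\mathbb Z$ be recursively enumerable. There are integer matrices $F_0,G_0,H_0$ with $m=2$, and an index $j$, such that the plants*
$$\Sigma^\theta:=(F_0+\theta e_ne_j^T,\ G_0,\ H_0),\qquad\theta\in\mathbb K,$$
*have the following properties.*

*(a) If $\theta\in\mathcal E$, then all sufficiently large block sizes are admissible.*

*(b) If $\theta\notin\mathcal E$, then no block size is admissible. Moreover, $(F+GQH)^n\ne0$ for all $s$ and $Q$.*

*(c) For every $\theta$ and every $s\ge2$, the problem of ASCA by LSOF is resolvable.*

*Proof.* Take $p$ as above. Introduce unknowns $X_i$ and $W_{i1},\dots,W_{i4}$ for $i=1,\dots,\nu$. Require that they all commute and that
$$X_1-\theta I=0,\qquad p(X_1,\dots,X_\nu)=0,\qquad 2X_i=W_{i1}+W_{i2},\qquad X_i^2+X_i=W_{i3}+W_{i4}.$$
For each $W_{i\alpha}$, introduce a separate pair $S_+,S_-$, subject only to (20) and to $\Omega=W_{i\alpha}^2$.

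Let $\Sigma^\theta$ be the plant (14) for this system of equations. The number $\theta$ occurs in just one constant term, so the plant depends on $\theta$ as stated. Property (c) follows from Theorem 3.

Suppose that the equations have a solution of some size. The eigenvalues of each $\Omega$ are squares of integers, so the eigenvalues of each $W_{i\alpha}$ are integers. Take a common complex eigenvector of all $X_i$ and $W_{i\alpha}$, and let $x_i$ be the corresponding eigenvalue of $X_i$. Both $2x_i$ and $x_i^2+x_i$ are integers, whence $x_i\in\mathbb Z$. Since $p(x_1,\dots,x_\nu)=0$ and $x_1=\theta$, we get $\theta\in\mathcal E$. Together with Theorem 2, this proves (b).

Now let $\theta\in\mathcal E$, and fix an integer zero of $p$ with $x_1=\theta$. For any even $N\in\mathbb N$, every even integer $c$ is a sum of two integers coprime to $N$. To see this, choose a residue different from $0$ and $c$ modulo each prime divisor of $N$, and apply the Chinese remainder theorem. Hence we can write
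$$2x_i=w_{i1}+w_{i2},\qquad x_i^2+x_i=w_{i3}+w_{i4}$$
with all $w_{i\alpha}$ coprime to $N$, and in particular nonzero.

Put $s(N):=\prod_{i,\alpha}|w_{i\alpha}|$. We obtain a solution of size $s(N)$ by taking $X_i=x_iI$ and $W_{i\alpha}=w_{i\alpha}I$, and by attaching to $W_{i\alpha}$ a direct sum of irreducible solutions of (20) of size $|w_{i\alpha}|$.

The sizes $s_1:=s(2)$ and $s_2:=s(2s_1)$ are coprime. Direct sums of the two solutions therefore give solutions of all sufficiently large sizes. Theorem 2 yields (a). $\square$

**Corollary 1.** *There are fixed $n$ and $k$ such that, for integer plants with $n$ states, two inputs, and $k$ outputs, each of the following questions is algorithmically undecidable, both over $\mathbb R$ and over $\mathbb C$:*

1. *Is AMCA by LSOF resolvable for some block size?*
2. *Is it resolvable for all sufficiently large block sizes?*
3. *Are there $s$ and $Q$ with $(F+GQH)^n=0$?*

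*Moreover, no computable function of the plant bounds the least admissible size for all such plants that have one.*

*Proof.* Apply Theorem 5 to a recursively enumerable set $\mathcal E$ that is not recursive. For $\Sigma^\theta$ with $\theta\in\mathbb Z$, each question has a positive answer exactly when $\theta\in\mathcal E$.

For a given $s$, the assertion $s\in\mathcal A(\Sigma^\theta)$ is a first-order sentence over $\mathbb K$, so it is decidable [4]. A computable bound on the least admissible size would therefore decide $\mathcal E$. $\square$

**Remark 5.** Testing $s=1,2,\dots$ in turn shows that the integer plants with $\mathcal A(\Sigma)\ne\varnothing$ form a recursively enumerable set. So the first question is equivalent to the halting problem.

## 7. Special case: transfer matrices of rank at most one

**Theorem 6.** *Suppose that $H_0(\lambda I-F_0)^{-1}G_0$ has rank at most one over $\mathbb K(\lambda)$. If the matrices (4) are linearly independent, then $\mathcal A(\Sigma)=\mathbb N$. Otherwise $\mathcal A(\Sigma)=\varnothing$.*

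*Proof.* Put $a(\lambda):=\det(\lambda I-F_0)$. By the rank assumption,
$$H_0\operatorname{adj}(\lambda I-F_0)\,G_0=c(\lambda)b(\lambda)$$
with a polynomial column $c=(c_\beta)$ and a polynomial row $b=(b_\alpha)$. The $n$ coefficients of the left-hand side are obtained from (4) by a unitriangular transformation. Hence the matrices (4) are independent if and only if the products $b_\alpha c_\beta$ span all polynomials of degree less than $n$.

Suppose first that some $s$ is admissible. For a gain $Q$, define the monic matrix polynomial of degree $n$
$$\Psi_Q:=aI_s-\sum_{\alpha,\beta}b_\alpha c_\beta\,Q_{\alpha\beta}.$$
Let $a(\mu)\ne0$. Applying the identity $\dim\ker(I-XY)=\dim\ker(I-YX)$ twice, we get
$$\dim\ker(\mu I-F-GQH)=\dim\ker\big(I-QH(\mu I-F)^{-1}G\big)=\dim\ker\Psi_Q(\mu).$$

Let $\gamma$ be a monic scalar polynomial of degree $n$ with $n$ distinct roots in $\mathbb K$, none of them a root of $a$. Choose $Q$ that assigns $\Gamma=\gamma I_s$. At each root of $\gamma$ the kernels above have dimension $s$, so $\Psi_Q$ vanishes there. Thus $\Psi_Q=\gamma I_s$.

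The $(1,1)$ entry of this equality shows that $a-\gamma$ lies in the span of the $b_\alpha c_\beta$. Such $\gamma$ form a nonempty open set of monic polynomials. So the span contains all polynomials of degree less than $n$.

Conversely, suppose that the span is full. Then $\deg b+\deg c=n-1$. Also, $1/a$ is a constant linear combination of the entries of the transfer matrix, so the realization $\Sigma$ is minimal.

Put $p:=\deg c+1$. By [1, Theorem 6] with block size one, the equations
$$a(\partial)z=b(\partial)u,\qquad y=c(\partial)z,$$
in which $\deg b\le n-p$ and $\deg c\le p-1$, have a realization of order $n$ with the structure required in Theorem 1. Its transfer matrix is $cb/a$, so it is minimal and similar to $\Sigma$. Similarity changes neither the matrices (4) nor the admissible sizes. Theorem 1 gives $\mathcal A(\Sigma)=\mathbb N$. $\square$

**Corollary 2.** *For plants with the structure described in Theorem 1, and for each $s\ge1$, linear independence of the matrices (4) is necessary and sufficient for AMCA by LSOF.*

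*Proof.* The first $p-1$ equations of $(\lambda I-F_0)x=G_0u$ do not contain $u$. They express $x_2,\dots,x_p$ as fixed polynomial multiples of $x_1$. Since $H_0x$ involves only $x_1,\dots,x_p$, the transfer matrix has rank at most one, and Theorem 6 applies. $\square$

**Remark 6.** Corollary 2 is the conjecture of [1] recalled in the Introduction. Theorem 6 covers every plant with one input, so the number of inputs in Theorems 2, 4, and 5 cannot be reduced.

## 8. Examples

**Example 1.** Let $0<\theta<1$, and take
$$f_1=X_1^2-X_1,\qquad f_2=\theta I-X_1+X_2X_3-X_3X_2 .$$
Here $g=3$, $r=2$, $\ell=13$, $n=429$, $k=380$, and
$$K_{X,Y}=X_1\lambda^3+Y_1\lambda^4+X_2\lambda^5-X_3\lambda^6+Y_2\lambda^8.$$
The plant (14) is
$$z_1^{(195)}+z_1-z_2=u_1,\qquad z_2^{(234)}+\theta z_2^{(34)}+z_1^{(13)}=u_2 .$$
Up to sign, its outputs are:

- the four combinations $z_2^{(13)}+z_2^{(38)}$, $\ z_2^{(14)}-z_2^{(30)}-z_2^{(34)}-z_1^{(29)}$, $\ z_2^{(15)}-z_1^{(31)}$, $\ z_2^{(16)}+z_1^{(32)}$;
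- $z_1^{(j)}$ for $j=30,34$ and for $39\le j\le194$;
- $z_2^{(j)}$ for $0\le j\le12$ and for $26\le j\le233$, except $j=30,34,38$.

If the equations hold in $M_s$, then $\theta s=\operatorname{tr}X_1=\operatorname{rank}X_1$ is an integer.

Conversely, let $\theta s$ be an integer, and let $X_1$ be a diagonal projection of rank $\theta s$. Let $c_i$ be the sum of the first $i$ diagonal entries of $X_1-\theta I$, so that $c_s=0$. Then
$$X_2=\sum_{i<s}e_ie_{i+1}^T,\qquad X_3=\sum_{i<s}c_ie_{i+1}e_i^T$$
complete a solution.

By Theorem 2, if $\theta$ is rational with reduced denominator $d$, then the admissible sizes are exactly $d,2d,3d,\dots$. If $\theta$ is irrational, there are none. In both cases the characteristic polynomial can be assigned arbitrarily for every $s\ge2$, by Theorem 3.

**Example 2.** The single equation $X_1^2+I=0$ gives an integer plant with $n=165$ and $k=146$. Over $\mathbb R$, its admissible sizes are exactly the even numbers. Over $\mathbb C$, every $s\ge2$ is admissible.

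## 9. Conclusion

We have studied how AMCA by LSOF depends on the block size for systems with scalar blocks. The results are as follows.

1. For $s\ge2$, solvability of any finite system of polynomial equations in $s\times s$ matrices is equivalent to AMCA for an explicit two-input plant that does not depend on $s$.
2. Every set of positive integers closed under addition occurs as a set of admissible sizes.
3. The existence of an admissible size is undecidable, and the least admissible size has no computable bound. This holds for plants for which ASCA is resolvable for all $s\ge2$.
4. If the transfer matrix has rank at most one, then the block size is irrelevant, and linear independence of the matrices (4) is a complete criterion.

The plants (14) are very special, and our results say nothing about generic plants. We do not know whether $\mathcal A(\Sigma)$ is always closed under addition, that is, whether Theorem 4 lists all possible sets. We also do not know whether the equality $\mathcal A(\Sigma)=\mathbb N$ is decidable.
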